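# AVERAGING BEYOND NEWTON: THE SECOND-ORDER OPTIMAL PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polyak-Ruppert averaging gives every stable preconditioner the same Gaussian limit, so first-order theory cannot say whether the Hessian is the right matrix to learn. We settle this question at the next order of the expected excess risk, allowing discontinuous scores and matrices learned from score secants. When an optimal matrix exists, it is unique: it is the geometric mean of the Hessian and one of its directional derivatives, and the direction solves a concave program in $d$ variables. A pilot sample of negligible size suffices to attain the optimum. In location-shift quantile regression with an intercept and an error density of nonzero slope, Newton's matrix is optimal exactly when the skewness vector of the covariates vanishes. If no directional derivative of the Hessian is semidefinite and nonzero, a suitable matrix cancels the leading bias and improves the second-order risk from $n^{-4/3}$ to $O(n^{-3/2})$. We give a two-dimensional quantile regression in which plain averaged SGD achieves this improvement and averaged oracle Newton does not.

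## 1 INTRODUCTION

Recursive estimators process a data stream one observation at a time, and averaging their iterates recovers the first-order accuracy of a batch fit (Polyak & Juditsky, 1992). Stochastic Newton methods also rescale each step by an estimate of the population Hessian $\mathrm A$. Anonymous (2026) shows that paired score evaluations can supply this estimate even in quantile regression, where sample Hessians carry no information.

That work also shows that the learned matrix leaves no trace in the limit law of the average. The case for learning $\mathrm A$ is made through the conditioning of a noiseless linear recursion, and no statistical gain is proved. This raises a basic question: *at the first order of the risk that depends on the matrix, which matrix is best, and is it Newton's?*

Two effects compete. Small steps make the average lag behind the data, which adds variance. Large steps make the iterates fluctuate, and the third derivative of the risk turns these fluctuations into bias. A scalar stepsize controls only the size of the fluctuations. A matrix also controls their shape, and so can reduce or even cancel the bias. We obtain three results.

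1. **The optimal matrix.** We minimize the exact second-order risk coefficient over all positive definite matrices. The minimizer is a matrix geometric mean, and we give necessary and sufficient conditions for it to exist and to be a multiple of $\mathrm A$.
2. **A change of exponent.** A semidefinite alternative decides whether some matrix cancels the leading bias. When one does, preconditioning improves the order of the second-order risk.
3. **Learned matrices and quantile regression.** The risk expansion covers the score secant recursion and discontinuous scores, with the iterate bounds proved rather than assumed. For quantile regression it identifies designs in which Newton is optimal, suboptimal by a constant, or worse than SGD by a power of $n$ at second order.

### 1.1 Related work

**Preconditioning and averaging.** For the last iterate with stepsize $1/t$, the inverse Hessian is optimal at first order (Leluc & Portier, 2023). Under averaging, Martens (2020) bounds the effect of the preconditioner for quadratic objectives, where the bias studied here is absent. The closest comparison is by An & Huo (2026). They show that Newton scaling improves a factor in an *upper bound* on the remainder by the condition number. We use their summation by parts, but compute the risk coefficient itself, which can reverse the ranking.

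**Second-order risk.** For averaged SGD, Moulines & Bach (2011) and Gadat & Panloup (2023) bound the second-order mean squared error by $O(n^{-7/6})$ and $O(n^{-5/4})$, respectively. Dieuleveut et al. (2020) express the constant-stepsize bias through the third derivative and a Lyapunov equation, and remove it by extrapolating between two runs. Our bias vector is the preconditioned form of theirs. ROOT-SGD attains a second-order term $O(n^{-3/2})$ with two evaluations of a smooth score per observation (Li et al., 2022). Theorem 3.5 reaches that order, on the problems we characterize, with one evaluation of a possibly discontinuous score.

**Online quantile estimation.** Wei et al. (2026) develop finite-sample Gaussian approximations for online quantile regression. Li et al. (2026) study the bias of quantile SGD under dependence and the effect of a scalar gain on its variance. We know of no earlier solution of the optimization over matrix gains.

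**Matrix tools.** Identity (13) below is the completion of squares familiar from linear-quadratic control and from the variational formula for quantum Fisher information. See Bhatia (2007) for the geometric mean and for the operator monotonicity and concavity of the square root.

**Organization.** Section 2 defines the matrices, Section 3 states the results and Section 4 evaluates three designs. All proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for its $L^p$ norm, and $\|x\|_{\mathrm C}^2=x^{\mathsf T}\mathrm Cx$. The dimension $d$ is fixed, and $c,C$ are generic positive constants.

## 2 METHODOLOGY

Let $G(\theta;W)$ be a score with mean $g=\nabla R$ and covariance $\mathrm Q(\theta)$, and let $g(\theta_\star)=0$. Put
$$\mathrm A=\nabla^2R(\theta_\star),\qquad \mathrm Q=\mathrm Q(\theta_\star),\qquad \Gamma=\mathrm A^{-1}\mathrm Q\mathrm A^{-1}.$$
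Starting from a deterministic $\theta_0$, consider
$$\theta_t=\theta_{t-1}-\eta_t\mathrm B_{t-1}^{-1}G(\theta_{t-1};W_t),\qquad \eta_t=t^{-\alpha},\qquad \bar\theta_n=\frac1n\sum_{t=1}^n\theta_{t-1}.\tag{1}$$
The pair $(W_t,\mathrm B_t)$ is adapted to a filtration $\mathcal F_t$, and $W_t$ is a copy of $W$ independent of $\mathcal F_{t-1}$. The stepsize constant is absorbed into $\mathrm B_t$. Thus SGD uses a multiple of $\mathrm I$, and Newton uses a multiple of $\mathrm A$. The criterion is
$$\mathcal E_n=2\,\mathbb E\{R(\bar\theta_n)-R(\theta_\star)\}.$$

Let $\dot{\mathrm A}_v$ be the derivative of $\nabla^2R$ at $\theta_\star$ in direction $v$. For symmetric $\mathrm C$, define the vector $\mathcal T(\mathrm C)$ by $v^{\mathsf T}\mathcal T(\mathrm C)=\operatorname{tr}(\dot{\mathrm A}_v\mathrm C)$ for all $v$. For $\mathrm B\succ0$, define $\Sigma_{\mathrm B}$ and the *bias vector* $b_{\mathrm B}$ by
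$$\mathrm A\Sigma_{\mathrm B}\mathrm B+\mathrm B\Sigma_{\mathrm B}\mathrm A=\mathrm Q,\qquad b_{\mathrm B}=\mathcal T(\Sigma_{\mathrm B}).\tag{2}$$

**The secant Newton matrix.** Anonymous (2026) uses a constant multiple of
$$\mathrm N_t=\Pi_{\ell,u}\{(1-t^{-1})\mathrm N_{t-1}+t^{-1}\widehat{\mathrm H}_t\},\tag{3}$$
where $\Pi_{\ell,u}$ clips eigenvalues to $[\ell,u]\subset(0,\infty)$ and $\mathrm N_0$ has spectrum in that interval. Here $\widehat{\mathrm H}_t$ is the symmetric part of
$$\{G(\theta_{t-1}+\delta_tV_t;W')-G(\theta_{t-1}-\delta_tV_t;W')\}V_t^{\mathsf T}/(2\delta_t),$$
averaged over a fixed number of fresh observations $W'$, one of which may be $W_t$. The independent direction $V_t$ is bounded and satisfies $\mathbb EV_tV_t^{\mathsf T}=\mathrm I$.

**The geometric mean matrix.** For $\mathrm C\succeq0$, write $\mathrm A\#\mathrm C=\mathrm A^{1/2}(\mathrm A^{-1/2}\mathrm C\mathrm A^{-1/2})^{1/2}\mathrm A^{1/2}$. We propose
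$$\mathrm B_\star=\mathrm A\#\dot{\mathrm A}_{v_\star},\qquad v_\star=\arg\max_{v:\,\dot{\mathrm A}_v\succeq0}\Phi(v),\qquad \Phi(v)=\operatorname{tr}\{(\mathrm A\#\dot{\mathrm A}_v)\Gamma\}-\tfrac19\|v\|_{\mathrm A}^2.\tag{4}$$

To learn it, take the first $2m$ observations of an independent pilot stream.

1. Run (1) with the identity matrix on the first $m$ observations, and call the last iterate $\tilde\theta_m$.
2. On the other $m$, estimate $\mathrm Q$ by the score covariance at $\tilde\theta_m$. Estimate $\mathrm A$ and $\mathcal T$ by symmetrized first and second coordinate differences of the mean score at $\tilde\theta_m$, with radius $m^{-1/5}$.
3. Insert these estimates in (4) and apply $\Pi_{\ell,u}$ to obtain $\widetilde{\mathrm B}_m$. Use $\ell\mathrm I$ if the estimate of $\mathrm A$ or $\mathrm Q$ is not positive definite.

For a deterministic sequence $m_t\uparrow\infty$, set
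$$\mathrm B_t=(t+1)^{-1}\sum_{s=0}^t\widetilde{\mathrm B}_{m_s}.\tag{5}$$

## 3 THEORETICAL RESULTS

**Assumption 3.1.** *The model satisfies the following.*

*(M1) **Risk.** $R$ is convex, its derivatives of orders two to five are continuous and bounded, and $\mathrm A\succ0$.*

*(M2) **Score.** $G$ is bounded, $\mathrm Q(\cdot)$ is twice continuously differentiable near $\theta_\star$, and $\mathrm Q\succ0$.*

These smoothness conditions concern population quantities only. Write $\mathbb E_{t-1}=\mathbb E(\cdot\mid\mathcal F_{t-1})$ and $\Delta\mathrm B_t=\mathrm B_t-\mathrm B_{t-1}$.

**Assumption 3.2.** *There are deterministic matrices $\bar{\mathrm B}_t\to\mathrm B$ with $\|\Delta\bar{\mathrm B}_t\|=o(1/t)$. Both $\mathrm B_t$ and $\bar{\mathrm B}_t$ are symmetric, with spectra in a fixed compact subset of $(0,\infty)$. In addition:*

*(P1) **Tracking.** For every $p<\infty$,*
$$\|\mathrm B_t-\bar{\mathrm B}_t\|_p+t\,\|\mathbb E_{t-1}\Delta\mathrm B_t-\Delta\bar{\mathrm B}_t\|_p=O(\eta_t^{1/2}).$$

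*(P2) **Increments.** $\mathbb E_{t-1}\|\Delta\mathrm B_t\|\le C/t$, and $\|\Delta\mathrm B_t\|\le\varepsilon_t$ for a deterministic $\varepsilon_t\to0$.*

Fixed matrices satisfy Assumption 3.2. Proposition 3.6 treats (3) and (5).

**Theorem 3.3** (Second-order risk). *Under Assumptions 3.1 and 3.2, for $1/2<\alpha<1$,*
$$\mathcal E_n=\frac{\operatorname{tr}(\mathrm A\Gamma)}{n}+\frac{\operatorname{tr}(\mathrm B\Gamma)}{2n^{2-\alpha}}+\frac{\|b_{\mathrm B}\|^2_{\mathrm A^{-1}}}{4(1-\alpha)^2n^{2\alpha}}+o(n^{\alpha-2}+n^{-2\alpha}).\tag{6}$$

If $b_{\mathrm B}\ne0$, the best exponent is $\alpha=2/3$. The coefficient of $n^{-4/3}$ is then
$$\mathcal D(\mathrm B)=\tfrac12\operatorname{tr}(\mathrm B\Gamma)+\tfrac94\|b_{\mathrm B}\|^2_{\mathrm A^{-1}}.$$
In the language of deficiency (Hodges & Lehmann, 1970), the recursion wastes about $n^{2/3}\mathcal D(\mathrm B)/\operatorname{tr}(\mathrm A\Gamma)$ observations. Since $b_{c\mathrm B}=b_{\mathrm B}/c$, tuning the stepsize constant gives
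$$\mathcal D^\circ(\mathrm B):=\inf_{c>0}\mathcal D(c\mathrm B)=\frac{3^{5/3}}4\big\{\operatorname{tr}(\mathrm B\Gamma)\,\|b_{\mathrm B}\|_{\mathrm A^{-1}}\big\}^{2/3}.\tag{7}$$

**Theorem 3.4** (Optimal preconditioner). *Under Assumption 3.1, the maximizer in (4) exists and is unique, and*
$$\inf_{\mathrm B\succ0}\mathcal D(\mathrm B)=\Phi(v_\star).$$
*Exactly one of the following cases holds.*

*(i) Some $\dot{\mathrm A}_v$ is positive definite. Then the infimum is positive and $\mathrm B_\star$ is its unique minimizer.*

*(ii) Some $\dot{\mathrm A}_v$ is positive semidefinite and nonzero, but none is positive definite. Then the infimum is positive and is not attained.*

*(iii) No $\dot{\mathrm A}_v$ is positive semidefinite and nonzero. Then the infimum is zero.*

*A matrix $\mathrm B\succ0$ with $b_{\mathrm B}=0$ exists exactly in case (iii). A multiple of $\mathrm A$ minimizes $\mathcal D$ if and only if*
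$$\dot{\mathrm A}_w\ \text{is a positive multiple of }\mathrm A,\qquad\text{where } w=\mathrm A^{-1}\mathcal T(\Gamma).\tag{8}$$

Newton is therefore optimal only if moving along its own bias direction rescales the Hessian, to first order, without changing its shape. In case (iii), larger steps become available and the exponent improves.

**Theorem 3.5** (Bias-free preconditioning). *Under Assumption 3.1, let $\alpha=1/2$ and $\mathrm B_t\equiv\mathrm B\succ0$. Then $n\mathcal E_n\to\operatorname{tr}(\mathrm A\Gamma)+\|b_{\mathrm B}\|_{\mathrm A^{-1}}^2$. If $b_{\mathrm B}=0$, then*
$$\mathcal E_n=\operatorname{tr}(\mathrm A\Gamma)/n+O(n^{-3/2}).$$

**Learning the matrix.** Neither construction in Section 2 adds to the second-order coefficient.

**Proposition 3.6.** *Let Assumption 3.1 hold.*

*(a) Suppose $\mathbb E\|G(\theta;W)-G(\theta';W)\|\le C\|\theta-\theta'\|$ and the spectrum of $\mathrm A$ lies in $(\ell,u)$. Let $\delta_t=\delta_0t^{-\kappa}$ with $0<\kappa<1-\alpha$. Then, for any $c>0$, $\mathrm B_t=c\mathrm N_t$ satisfies Assumption 3.2 with limit $c\mathrm A$.*

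*(b) In case (i), suppose the spectrum of $\mathrm B_\star$ lies in $[\ell,u]$. With $\alpha=2/3$, the matrices (5) give*
$$\mathcal E_n=\operatorname{tr}(\mathrm A\Gamma)/n+\{\Phi(v_\star)+o(1)\}n^{-4/3}.$$
*If $m_n=o(n^{2/3})$, this remains true when the pilot observations are counted in the sample size.*

**Quantile regression.** Let $Y=X^{\mathsf T}\theta_\star+\varepsilon$, where $X$ is bounded and $\mathrm S=\mathbb EXX^{\mathsf T}\succ0$. The error is independent of $X$ and has $\tau$-quantile zero. Its density $f$ has bounded continuous derivatives up to order three, with $f(0)>0$ and $f'(0)\ne0$. Use the score $G=X\{\mathbf 1(Y\le X^{\mathsf T}\theta)-\tau\}$, and put
$$\mu_{\mathrm B}=\mathbb E\{X\,(X^{\mathsf T}\mathrm B^{-1}X)\}.$$

**Corollary 3.7.** *This model satisfies Assumption 3.1 and the score condition of Proposition 3.6(a). The vector $b_{\mathrm B}$ is a nonzero multiple of $\mu_{\mathrm B}$, and*
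$$\mathcal D^\circ(\mathrm B)=c_{\tau,f}\big\{\operatorname{tr}(\mathrm B\mathrm S^{-1})\,\|\mu_{\mathrm B}\|_{\mathrm S^{-1}}\big\}^{2/3},\tag{9}$$
*where $c_{\tau,f}>0$ depends only on $\tau$ and $f$.*

*(a) Let $X=(1,U)$ and $Z=\operatorname{Var}(U)^{-1/2}(U-\mathbb EU)$. Then case (i) holds, and a multiple of $\mathrm A$ is optimal if and only if $\mathbb E(\|Z\|^2Z)=0$. In that event, every $\mathrm B\succ0$ satisfies*
$$\frac{\mathcal D^\circ(\mathrm B)}{\mathcal D^\circ(\mathrm A)}\ge\left\{\frac{\operatorname{tr}(\mathrm B\mathrm A^{-1})\operatorname{tr}(\mathrm B^{-1}\mathrm A)}{d^2}\right\}^{2/3}.\tag{10}$$

*(b) If $X$ is the $j$th coordinate vector with probability $p_j>0$, $1\le j\le d$, then $\mathrm B_\star$ is a multiple of $\mathrm A^{2/3}$.*

The vector in (a) is the multivariate skewness of Móri et al. (1994). With $\mathrm B=\mathrm I$, inequality (10) proves a risk gain for secant Newton over optimally tuned averaged SGD whenever that vector vanishes and $\mathrm A$ is not a multiple of $\mathrm I$.

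**Relation to existing methods.** Although Newton's matrix need not be optimal for a given problem, it is nearly minimax when only the size of the third derivative is known.

**Proposition 3.8.** *Fix $\mathrm A,\mathrm Q\succ0$ and $L>0$. Take suprema over symmetric third-order tensors satisfying $\|\mathrm A^{-1/2}\dot{\mathrm A}_v\mathrm A^{-1/2}\|_{\rm op}\le L\|v\|_{\mathrm A}$ for all $v$. Then*
$$\sup\mathcal D^\circ(\mathrm A)\le2^{1/3}\sup\inf_{\mathrm B\succ0}\mathcal D(\mathrm B).$$

## 4 NUMERICAL EXAMPLES

We evaluate (9) for three quantile regression designs. The numbers come from the formula and involve no simulation.

**A symmetric ill-conditioned design.** Let $d=10$ and $X=(1,U)$, with $U$ symmetric about zero. Let $\mathrm S$ be diagonal with entries decreasing geometrically from $1$ to $0.01$, the spectrum used in the experiments of Anonymous (2026). Newton is optimal, and (10) holds with equality for SGD.

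**An unbalanced layout.** In Corollary 3.7(b), the values of $\mathcal D^\circ/c_{\tau,f}$ for SGD, Newton and $\mathrm B_\star$ are, respectively,
$$\Big(\sum_jp_j^{-1}\Big)^{2/3},\qquad\Big(d^2\sum_jp_j^{-1}\Big)^{1/3},\qquad\sum_jp_j^{-1/3}.$$
Newton's ratio to the optimum tends to $d^{2/3}$ as one cell becomes rare. Table 1 uses one cell of probability $0.001$ and nine of probability $0.111$.

*Table 1: Tuned second-order coefficient divided by the optimal coefficient.*

| Design | SGD | Newton | $\mathrm B_\star$ |
|---|---|---|---|
| Symmetric, ill-conditioned | 3.36 | 1 | 1 |
| Unbalanced layout | 3.67 | 1.66 | 1 |

**A design where Newton loses a power of $n$.** Let $X$ equal $(1,0)$ with probability $3/8$, and each of $(-3/5,\pm4/5)$ with probability $5/16$. Then $\|X\|=1$, $\mathbb EX=0$ and $\mathrm S=\operatorname{diag}(3/5,2/5)$, so
$$\mu_{\mathrm I}=0,\qquad \mu_{\mathrm S}=(-1/5,\,0).$$
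By Theorem 3.5, averaged SGD with $\alpha=1/2$ has second-order risk $O(n^{-3/2})$. At this exponent, oracle Newton is inefficient already at first order. For every $\alpha\in(1/2,1)$ and every stepsize constant, Theorem 3.3 gives oracle Newton a second-order risk of at least $cn^{-4/3}$ for large $n$. The same bound holds for secant Newton under Proposition 3.6(a).

## 5 CONCLUDING REMARKS

Under averaging, the best preconditioner depends on how the Hessian changes as well as on the Hessian itself. Newton's matrix is nearly minimax, and it is exactly optimal under (8). In case (i) the geometric mean (4) is optimal and can be learned from scores. In case (iii), the shape of the matrix can improve the second-order exponent.

The results are asymptotic in fixed dimension and assume bounded scores. Optimality refers to expected excess risk within the recursions (1) with symmetric matrices, and does not cover explicit bias corrections. Theorem 3.5 concerns a fixed matrix. We have not shown that an unknown bias-free matrix can be learned fast enough to retain the order $n^{-3/2}$.

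## A PROOFS

The substitutions $\theta\mapsto\mathrm A^{1/2}\theta$, $G\mapsto\mathrm A^{-1/2}G$ and $\mathrm B\mapsto\mathrm A^{-1/2}\mathrm B\mathrm A^{-1/2}$ preserve (1), both assumptions, $\mathcal E_n$, $\mathcal D$ and $\Phi$. In Sections A.1 to A.3 we therefore take $\mathrm A=\mathrm I$, so that $\Gamma=\mathrm Q$. We also set $R(\theta_\star)=0$. Then $\Sigma_{\mathrm B}=\int_0^\infty e^{-s\mathrm B}\mathrm Qe^{-s\mathrm B}ds\succ0$, and (2) gives
$$\operatorname{tr}(\mathrm B\Sigma_{\mathrm B}\mathrm B)=\tfrac12\operatorname{tr}(\mathrm B\mathrm Q).$$

### A.1 Moment estimates

In this section Assumptions 3.1 and 3.2 hold and $1/2\le\alpha<1$. Write
$$e_t=\theta_t-\theta_\star,\quad G_t=G(\theta_{t-1};W_t),\quad g_t=g(\theta_{t-1}),\quad \zeta_t=G_t-g_t,\quad r(e)=g(\theta_\star+e)-e.$$
Let $\mathrm P_t=\mathrm B_{t-1}^{-1}$, $\bar{\mathrm P}_t=\bar{\mathrm B}_{t-1}^{-1}$, $\mathrm P=\mathrm B^{-1}$, $\Sigma=\Sigma_{\mathrm B}$ and $a_t=t^\alpha$. The averaged error decomposes as
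$$T_n:=\sum_{t=1}^ne_{t-1}=D_n-M_n-K_n,\qquad D_n=\sum_{t=1}^nG_t,\quad M_n=\sum_{t=1}^n\zeta_t,\quad K_n=\sum_{t=1}^nr(e_{t-1}).\tag{11}$$
The martingale $M_n$ is evaluated along the path and is never compared with the scores at $\theta_\star$. This is why the sample score need not be continuous.

We write $O_*(x_t)$ for a term that is $O(x_t)$ in every $L^p$, $p<\infty$. Bounded increments give $M_t=O_*(\sqrt t)$. We repeatedly use the following comparison.

**(C)** If $0\le u_t\le(1-c\eta_t)u_{t-1}+\eta_tf_t$ for large $t$, and $f_t=O(t^a)$ for a real $a$, then $u_t=O(t^a)$. The same holds with $o$ in place of $O$.

To see this, divide by $t^a$ and use $(1-1/t)^a=1+o(\eta_t)$ and $\sum\eta_t=\infty$. By taking norms, (C) also applies to linear recursions with coefficient $\mathrm I-\eta_t\mathcal L_t$, where $\mathcal L_t$ is self-adjoint with spectrum in a fixed compact subset of $(0,\infty)$.

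**Lemma A.1** (Iterate moments). $e_t=O_*(\eta_t^{1/2})$.

*Proof.* Near $\theta_\star$, both $R$ and $\|g\|^2$ are comparable to $\|e\|^2$. Away from $\theta_\star$, convexity gives $R\ge c\|e\|$ and $\|g\|\ge c$. Since $g$ is bounded, globally
$$\|g\|^2\asymp\min(R,1),\qquad \|e\|^2\le C(R+R^2).$$
Put $x=R(\theta_{t-1})$, $\eta=\eta_t$ and $\xi=R(\theta_t)-x$. Smoothness gives
$$\mathbb E_{t-1}\xi\le-c\eta\|g_t\|^2+C\eta^2,\qquad|\xi|\le C\eta(\|g_t\|+\eta).$$
In particular, $|\xi|\le\min\{1,(x+\eta)/2\}$ for large $t$.

Fix $p\ge1$. Let $h_t(y)=(y+\eta_t)^pe^y$ and $k=1+p/(x+\eta)$. Then $h_t'(x)=kh_t(x)$, and $h_t''\le Ck^2h_t(x)$ between $x$ and $x+\xi$. Because $k(\|g_t\|^2+\eta^2)\le C$, Taylor's formula yields
$$\mathbb E_{t-1}h_t(x+\xi)\le h_t(x)\{1-\eta k(c\|g_t\|^2-C\eta)\}.$$
If $x\ge C_1\eta$ with $C_1$ large, the factor in braces is at most $1-c'\eta$. Otherwise it is at most $1+C\eta$, and $h_t(x)\le C\eta^p$. Since $h_t\le h_{t-1}$,
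$$\mathbb Eh_t(R(\theta_t))\le(1-c'\eta_t)\,\mathbb Eh_{t-1}(R(\theta_{t-1}))+C\eta_t^{p+1}.$$
The early iterates are bounded deterministically. Hence (C) gives $\mathbb ER(\theta_t)^p=O(\eta_t^p)$ for every $p$, which proves the lemma. □

**Lemma A.2** (Mixed moments). *If $z_t$ is any coordinate of $M_t$, then*
$$\mathbb Ee_t=O(\eta_t),\qquad \mathbb Ee_te_t^{\mathsf T}=\eta_t\Sigma+o(\eta_t),$$
$$\mathbb Ee_tM_t^{\mathsf T}=-\mathrm Q+O(\eta_t\sqrt t),\qquad\mathbb Ez_te_te_t^{\mathsf T}=O(\eta_t^{3/2}\sqrt t).$$

*Proof.* Lemma A.1 and (P1) give
$$\mathrm P_tg_t=\bar{\mathrm P}_te_{t-1}+O_*(\eta_t),\qquad \mathrm P_t\mathrm Q(\theta_{t-1})=\bar{\mathrm P}_t\mathrm Q+O_*(\eta_t^{1/2}).$$
Using also $\eta_t^{1/2}\le\eta_t\sqrt t$, we obtain
$$\mathbb Ee_t=(\mathrm I-\eta_t\bar{\mathrm P}_t)\mathbb Ee_{t-1}+O(\eta_t^2),$$
$$\mathbb Ee_tM_t^{\mathsf T}+\mathrm Q=(\mathrm I-\eta_t\bar{\mathrm P}_t)(\mathbb Ee_{t-1}M_{t-1}^{\mathsf T}+\mathrm Q)+O(\eta_t^2\sqrt t).$$
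Now (C) proves the first and third claims.

With $\mathcal L_t\mathrm C=\bar{\mathrm P}_t\mathrm C+\mathrm C\bar{\mathrm P}_t$, we have
$$\mathbb E_{t-1}e_te_t^{\mathsf T}=(\mathrm I-\eta_t\mathcal L_t)(e_{t-1}e_{t-1}^{\mathsf T})+\eta_t^2\bar{\mathrm P}_t\mathrm Q\bar{\mathrm P}_t+O_*(\eta_t^{5/2}).\tag{12}$$
The limit $\mathcal L$ of $\mathcal L_t$ satisfies $\mathcal L\Sigma=\mathrm P\mathrm Q\mathrm P$ by (2), and $\eta_{t-1}-\eta_t=o(\eta_t^2)$. Applying (C) to $\mathbb Ee_te_t^{\mathsf T}-\eta_t\Sigma$ proves the second claim.

For the last claim, multiply (12) by $z_{t-1}$ and take expectations. The deterministic term vanishes because $\mathbb Ez_{t-1}=0$. The remaining contribution is $\mathbb E(z_t-z_{t-1})e_te_t^{\mathsf T}$. Up to $O(\eta_t^2)$, its entries are sums of entries of
$$-\eta_t\,\mathbb E\{\mathrm P_t\mathrm Q(\theta_{t-1})\otimes e_{t-1}\}=-\eta_t\{\bar{\mathrm P}_t\mathrm Q\otimes\mathbb Ee_{t-1}+O(\eta_t)\}=O(\eta_t^2).$$
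The total forcing term is thus $O(\eta_t^{5/2}\sqrt t)$, and (C) applies. □

**Lemma A.3** (The two remainders). *We have $\|K_n\|_4=O(n^{1-\alpha})$, $\|D_n\|_4=O(n^{\alpha/2})$ and $\|T_n\|_4=O(\sqrt n)$. Moreover,*
$$\Big\|K_n-\tfrac12b_{\mathrm B}\sum_{t\le n}\eta_t\Big\|_2=o(n^{1-\alpha}),\qquad\|D_n+a_n\mathrm Be_n\|_2=o(n^{\alpha/2}).$$
*If $\mathrm B_t\equiv\mathrm B$ and $\alpha=1/2$, the first of these two errors is $O(n^{1/4})$.*

*Proof.* The $L^4$ bound on $K_n$ follows from $\|r(e)\|\le C\|e\|^2$. By (12),
$$a_t(e_te_t^{\mathsf T}-e_{t-1}e_{t-1}^{\mathsf T})=-\mathcal L(e_{t-1}e_{t-1}^{\mathsf T}-\eta_t\Sigma)+\nu_t+\rho_t.$$
Here $\nu_t=O_*(\eta_t^{1/2})$ is a martingale difference and $\|\rho_t\|_2=o(\eta_t)$. For a fixed matrix, $\rho_t=O_*(\eta_t^{3/2})$.

Summation by parts shows that the left side sums to $O_*(\log n)$. Also $\|\sum_{t\le n}\nu_t\|_2=O(n^{(1-\alpha)/2})$. Both claims about the error in $K_n$ follow by inverting $\mathcal L$ and using $r(e)=\frac12\mathcal T(ee^{\mathsf T})+O(\|e\|^3)$.

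Next put $y_t=\mathrm B_te_t$ and $w_t=a_t-a_{t-1}$. The recursion gives $G_t=-a_t(y_t-y_{t-1})+a_t\Delta\mathrm B_te_t$, and hence
$$D_n=-a_ny_n+\sum_{t\le n}w_ty_{t-1}+\sum_{t\le n}a_t\Delta\mathrm B_te_t.$$
We use Rosenthal's inequality for martingale differences (Hall & Heyde, 1980, Theorem 2.12):
$$\mathbb E\Big\|\sum x_t\Big\|^4\le C\,\mathbb E\Big(\sum\mathbb E_{t-1}\|x_t\|^2\Big)^2+C\sum\mathbb E\|x_t\|^4.$$
By (P2), $\mathbb E_{t-1}\|\Delta\mathrm B_t\|^k\le C\varepsilon_t^{k-1}/t$ for $k\ge1$. Split the last sum in $D_n$ into three parts.

- Replacing $e_t$ by $e_{t-1}$ costs at most $C\sum\|\Delta\mathrm B_t\|$. This is $O(\log n)$ in $L^4$, by (P2) and Rosenthal's inequality.
- The sum $\sum a_t(\Delta\mathrm B_t-\mathbb E_{t-1}\Delta\mathrm B_t)e_{t-1}$ has fourth moment at most $C(\sum\varepsilon_tt^{\alpha-1})^2+C\sum\varepsilon_t^3t^{2\alpha-1}=o(n^{2\alpha})$.
- The terms $a_t(\mathbb E_{t-1}\Delta\mathrm B_t)e_{t-1}$ are $o(t^{\alpha/2-1})$ in $L^4$, by (P1).

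The last sum is therefore $o(n^{\alpha/2})$ in $L^4$. The triangle inequality now bounds $\|D_n\|_4$, and (11) bounds $\|T_n\|_4$.

Finally, replacing each $y_t$ by $\mathrm Be_t$ changes $D_n$ by $o(n^{\alpha/2})$ in $L^2$. The middle sum is then negligible, because
$$\Big\|\sum_{t\le n}w_te_{t-1}\Big\|_2=\Big\|w_nT_n+\sum_{t<n}(w_t-w_{t+1})T_t\Big\|_2=O(n^{\alpha-1/2}+\log n)=o(n^{\alpha/2}).\qquad\square$$

### A.2 Proofs of the risk expansions

*Proof of Theorem 3.3.* Taylor's formula and Lemma A.3 give
$$\mathcal E_n=n^{-2}\mathbb E\|T_n\|^2+O(n^{-3/2}),$$
and $n^{-3/2}=o(n^{\alpha-2})$. Expand the square in (11).

By (M2), $\mathrm Q(\theta_\star+e)-\mathrm Q$ is linear in $e$ up to $O(\|e\|^2)$. Lemmas A.2 and A.3 therefore give the three squared terms:
$$\mathbb E\|M_n\|^2=n\operatorname{tr}\mathrm Q+O(n^{1-\alpha}),\qquad \mathbb E\|D_n\|^2=\{\tfrac12\operatorname{tr}(\mathrm B\mathrm Q)+o(1)\}n^\alpha,$$
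$$\mathbb E\|K_n\|^2=\Big\{\frac{\|b_{\mathrm B}\|^2}{4(1-\alpha)^2}+o(1)\Big\}n^{2-2\alpha}.$$
It remains to show that the three cross terms are negligible.

First, the same lemmas give $\mathbb ED_n=o(n^{\alpha/2})$, and $K_n$ is deterministic up to $o(n^{1-\alpha})$ in $L^2$. Thus
$$\mathbb ED_n^{\mathsf T}K_n=o(n^{1-\alpha/2})=o(n^\alpha+n^{2-2\alpha}).$$

Second, the martingale property and the last claim of Lemma A.2 give
$$\mathbb EM_n^{\mathsf T}K_n=\sum_{t<n}\mathbb EM_t^{\mathsf T}r(e_t)=O(n^{3(1-\alpha)/2})=o(n^{2-2\alpha}).$$

Third, let $c_t=\mathbb EM_t^{\mathsf T}y_t$. Since $\mathbb EM_t^{\mathsf T}y_{t-1}=c_{t-1}$,
$$\mathbb EM_n^{\mathsf T}D_n=\sum_{t\le n}\mathbb EM_t^{\mathsf T}G_t=-a_nc_n+\sum_{t\le n}w_tc_{t-1}+\sum_{t\le n}a_t\,\mathbb EM_t^{\mathsf T}\Delta\mathrm B_te_t.$$
By (P1) and Lemma A.2, $c_t=-\operatorname{tr}(\bar{\mathrm B}_t\mathrm Q)+O(\eta_t\sqrt t)$, which converges. As $\sum_{t\le n}w_t=a_n$, the first two terms add up to $o(n^\alpha)$.

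For the last term, note that
$$\|e_tM_t^{\mathsf T}-e_{t-1}M_{t-1}^{\mathsf T}\|\le C(\|e_{t-1}\|+\eta_t\|M_{t-1}\|+\eta_t),$$
and the right side is $\mathcal F_{t-1}$-measurable. Applying (P2) and then (P1),
$$\mathbb EM_t^{\mathsf T}\Delta\mathrm B_te_t=\operatorname{tr}(\Delta\bar{\mathrm B}_t\,\mathbb Ee_{t-1}M_{t-1}^{\mathsf T})+O(\eta_t/\sqrt t)=o(1/t).$$
Hence $\mathbb EM_n^{\mathsf T}D_n=o(n^\alpha)$, which proves (6). □

*Proof of Theorem 3.5.* Now $\eta_t\sqrt t=1$ and $\Delta\mathrm B_t=0$, so $c_t$ is bounded. The preceding calculations show that $\mathbb E\|M_n\|^2-n\operatorname{tr}\mathrm Q$, $\mathbb E\|D_n\|^2$ and $\mathbb EM_n^{\mathsf T}D_n$ are all $O(\sqrt n)$. Lemma A.3 gives $\|K_n-\sqrt n\,b_{\mathrm B}\|_2=O(n^{1/4})$. Both conclusions therefore follow once we prove $\mathbb EM_t^{\mathsf T}r(e_t)=O(\eta_t)$.

Let $U_{k,t}=\mathbb Ez_te_t^{\otimes k}$. Lemma A.2 gives $U_{1,t}=O(1)$. Let $\mathcal L^{(k)}$ be the sum of the $k$ operators that apply $\mathrm P$ to one tensor factor. It is self-adjoint and positive definite. With $e=e_{t-1}$, Taylor expansion of $g$ and $\mathrm Q(\cdot)$ gives fixed linear maps $\Lambda_1,\Lambda_2,\Lambda_3$ such that
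$$\mathbb E_{t-1}e_t^{\otimes3}=(\mathrm I-\eta_t\mathcal L^{(3)})e^{\otimes3}+\eta_t^2\Lambda_1e+O_*(\eta_t^3),$$
$$\mathbb E_{t-1}e_t^{\otimes2}=(\mathrm I-\eta_t\mathcal L^{(2)})e^{\otimes2}+\eta_t\Lambda_2e^{\otimes3}+\eta_t^2(\mathrm P\mathrm Q\mathrm P+\Lambda_3e)+O_*(\eta_t^3).$$
Multiply by $z_{t-1}$ and take expectations. The error terms become $O(\eta_t^2)$.

In addition, $\mathbb E(z_t-z_{t-1})e_t^{\otimes k}=O(\eta_t^2)$ for $k=2,3$. For $k=2$ this was shown in Lemma A.2. For $k=3$ it follows from $e_t^{\otimes3}-e^{\otimes3}=O_*(\eta_t^2)$.

Thus (C) gives first $U_{3,t}=O(\eta_t)$ and then $U_{2,t}=O(\eta_t)$. Since $r(e)$ is a quadratic term plus a cubic term plus $O(\|e\|^4)$,
$$\mathbb EM_t^{\mathsf T}r(e_t)=O(\eta_t+\eta_t^2\sqrt t)=O(\eta_t).\qquad\square$$

### A.3 Proofs for the optimal matrix

*Proof of Theorem 3.4.*

**Lower bound.** Let $\dot{\mathrm A}_v=\mathrm C^2$ with $\mathrm C\succeq0$. By (2),
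$$\operatorname{tr}\{(\mathrm B-\mathrm C)\Sigma_{\mathrm B}(\mathrm B-\mathrm C)\}=\tfrac12\operatorname{tr}(\mathrm B\mathrm Q)-\operatorname{tr}(\mathrm C\mathrm Q)+v^{\mathsf T}b_{\mathrm B}.$$
Consequently,
$$\mathcal D(\mathrm B)=\Phi(v)+\operatorname{tr}\{(\mathrm B-\mathrm C)\Sigma_{\mathrm B}(\mathrm B-\mathrm C)\}+\tfrac94\big\|b_{\mathrm B}-\tfrac29v\big\|^2\ \ge\ \Phi(v).\tag{13}$$

**Equality of the two optimal values.** For $0<\epsilon\le1$, let $\mathcal D_\epsilon(\mathrm B)=\mathcal D(\mathrm B)+\epsilon\operatorname{tr}\Sigma_{\mathrm B}$. On a sublevel set, both $\mathrm B$ and $\Sigma_{\mathrm B}$ are bounded. If $\mathrm Bx=\lambda x$, then $2\lambda x^{\mathsf T}\Sigma_{\mathrm B}x=x^{\mathsf T}\mathrm Qx$, so the eigenvalues of $\mathrm B$ are also bounded away from zero. A minimizer $\mathrm B_\epsilon\succ0$ therefore exists.

Equation (2) is symmetric in $\mathrm B$ and $\Sigma$. Hence $\mathrm B\mapsto\Sigma_{\mathrm B}$ is a smooth involution of the positive definite cone, and $\Sigma$ may serve as the variable. Differentiate (2), multiply by $\mathrm B$ and take traces to get
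$$\tfrac12\operatorname{tr}(\mathrm Q\,d\mathrm B)=-\operatorname{tr}(\mathrm B^2d\Sigma).$$
The first-order condition is thus
$$\mathrm B_\epsilon^2=\dot{\mathrm A}_{v_\epsilon}+\epsilon\mathrm I,\qquad v_\epsilon=\tfrac92b_{\mathrm B_\epsilon}.$$
Substitution gives $\mathcal D_\epsilon(\mathrm B_\epsilon)=\operatorname{tr}(\mathrm B_\epsilon\mathrm Q)-\|v_\epsilon\|^2/9$.

Also $\|v_\epsilon\|^2/9\le\mathcal D_\epsilon(\mathrm B_\epsilon)\le\mathcal D_1(\mathrm I)$. Along some sequence $\epsilon\downarrow0$, the vectors $v_\epsilon$ therefore converge to a limit $v_\star$. Then $\dot{\mathrm A}_{v_\star}\succeq0$, $\mathrm B_\epsilon\to\dot{\mathrm A}_{v_\star}^{1/2}$, and
$$\Phi(v_\star)=\lim\mathcal D_\epsilon(\mathrm B_\epsilon)\ge\inf\mathcal D.$$
Together with (13), this shows that $v_\star$ maximizes $\Phi$ and that $\Phi(v_\star)=\inf\mathcal D$. Operator concavity of the square root makes $\Phi$ strictly concave on its convex domain, so $v_\star$ is unique.

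**The three cases.** If $\dot{\mathrm A}_v\succeq0$ is nonzero, then $\Phi(sv)>0$ for small $s>0$. In that event, $v^{\mathsf T}b_{\mathrm B}=\operatorname{tr}(\dot{\mathrm A}_v\Sigma_{\mathrm B})>0$ for every $\mathrm B$. By (13) with $v=v_\star$, any minimizer of $\mathcal D$ equals $\dot{\mathrm A}_{v_\star}^{1/2}$. This proves (ii), and positivity and uniqueness in (i).

For existence in (i), choose $v$ with $\dot{\mathrm A}_v\succeq\mathrm I$. If $\dot{\mathrm A}_{v_\star}$ were singular, operator monotonicity would give
$$\Phi(v_\star+sv)-\Phi(v_\star)\ge\lambda_{\min}(\mathrm Q)\sqrt s-O(s)>0$$
for small $s>0$, a contradiction. Hence $\mathrm B_\epsilon\to\mathrm B_\star\succ0$, and $\mathrm B_\star$ is a minimizer by continuity.

In case (iii), the subspace $\{\dot{\mathrm A}_v:v\in\mathbb R^d\}$ misses the compact convex set $\{\mathrm C\succeq0:\operatorname{tr}\mathrm C=1\}$. Strict separation gives a matrix $\Sigma\succ0$ orthogonal to that subspace, so $\mathcal T(\Sigma)=0$. The involution supplies $\mathrm B$ with $\Sigma_{\mathrm B}=\Sigma$. Then $b_{\mathrm B}=0$, and $\mathcal D(c\mathrm B)\to0$ as $c\downarrow0$.

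**Newton's matrix.** By (13) and the equality of optimal values, $\mathrm B$ is a minimizer exactly when $\mathrm B^2=\dot{\mathrm A}_v$ for $v=\frac92b_{\mathrm B}$. For $\mathrm B=c\mathrm I$ we have $\Sigma_{\mathrm B}=\mathrm Q/(2c)$, and the condition becomes $\dot{\mathrm A}_w=\frac49c^3\mathrm I$. This is (8). □

*Proof of Proposition 3.8.* For Newton, $\operatorname{tr}(\mathrm Q)\|b_{\mathrm I}\|\le L(\operatorname{tr}\mathrm Q)^2/2$. Now write $v=(v_1,v_\perp)$ and take the symmetric tensor
$$\dot{\mathrm A}_v=\frac L{\sqrt2}\begin{pmatrix}v_1&v_\perp^{\mathsf T}\\v_\perp&v_1\mathrm I\end{pmatrix}.$$
It is admissible, because this matrix has operator norm $L(|v_1|+\|v_\perp\|)/\sqrt2\le L\|v\|$. Its first slice gives $\|b_{\mathrm B}\|\ge L\operatorname{tr}\Sigma_{\mathrm B}/\sqrt2$ for every $\mathrm B$. By Cauchy-Schwarz,
$$\operatorname{tr}(\mathrm B\mathrm Q)\operatorname{tr}\Sigma_{\mathrm B}=2\operatorname{tr}(\mathrm B\Sigma_{\mathrm B}\mathrm B)\operatorname{tr}\Sigma_{\mathrm B}\ge2\{\operatorname{tr}(\mathrm B\Sigma_{\mathrm B})\}^2=(\operatorname{tr}\mathrm Q)^2/2.$$
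Inserting both bounds in (7) proves the claim. □

### A.4 Proofs for the learned matrices

*Proof of Proposition 3.6(a).* It suffices to take $c=1$. Boundedness of the score and its $L^1$ Lipschitz property give
$$\|\widehat{\mathrm H}_t\|\le C/\delta_t,\qquad \mathbb E_{t-1}\|\widehat{\mathrm H}_t\|\le C.$$
The projection is nonexpansive and $1/(t\delta_t)\le C\eta_t$, so (P2) holds.

The conditional mean of $\widehat{\mathrm H}_t$ is $\mathrm H_t(\theta_{t-1})$, where $\mathrm H_t(\theta)$ is the symmetric part of
$$\frac12\int_{-1}^1\mathbb E\{\nabla^2R(\theta+s\delta_tV)VV^{\mathsf T}\}\,ds.$$
These maps are uniformly Lipschitz, and $\mathrm H_t(\theta_\star)\to\mathrm A$. For large $t$, set $\bar{\mathrm B}_t=t^{-1}\sum_{s\le t}\mathrm H_s(\theta_\star)$. Then $\bar{\mathrm B}_t\to\mathrm A$ and $\Delta\bar{\mathrm B}_t=o(1/t)$, and $\bar{\mathrm B}_t$ stays a fixed distance inside the clipping set.

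Put $\mathrm F_t=\mathrm N_t-\bar{\mathrm B}_t$. Nonexpansiveness gives $\|\mathrm F_t\|\le\|x_t+\xi_t\|$, where
$$x_t=(1-t^{-1})\mathrm F_{t-1}+t^{-1}\{\mathrm H_t(\theta_{t-1})-\mathrm H_t(\theta_\star)\},\qquad\xi_t=t^{-1}\{\widehat{\mathrm H}_t-\mathrm H_t(\theta_{t-1})\}.$$
The term $\xi_t$ is conditionally centered, and $\mathbb E_{t-1}\|\xi_t\|^k\le C\eta_t^{k/2}/t$ for $k\ge2$. For $p\ge2$, Taylor's formula and then Young's inequality give, for large $t$,
$$\begin{aligned}\mathbb E_{t-1}\|\mathrm F_t\|^p&\le\|x_t\|^p+\frac Ct\big(\eta_t\|x_t\|^{p-2}+\eta_t^{p/2}\big)\\&\le\Big(1-\frac p{2t}\Big)\|\mathrm F_{t-1}\|^p+\frac Ct\big(\|e_{t-1}\|^p+\eta_t^{p/2}\big).\end{aligned}$$
Lemma A.1 uses only the spectral bounds on the matrices, so it applies here. Since $p/2>\alpha p/2$, induction gives $\mathbb E\|\mathrm F_t\|^p=O(\eta_t^{p/2})$.

For large $t$, the projection is inactive when $\|\mathrm F_{t-1}\|$ is below a fixed positive constant. On that event, $\mathbb E_{t-1}\Delta\mathrm F_t=x_t-\mathrm F_{t-1}$. Off that event, (P2) bounds its norm by $C/t$. In both cases,
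$$\|\mathbb E_{t-1}\Delta\mathrm F_t\|\le C(\|\mathrm F_{t-1}\|+\|e_{t-1}\|)/t,$$
which completes (P1). □

*Proof of Proposition 3.6(b).* Lemma A.1 and the Borel-Cantelli lemma give $\tilde\theta_m\to\theta_\star$ almost surely. Apply Hoeffding's inequality conditionally on the first half of the pilot sample. Almost surely, the estimates of $(\mathrm A,\mathrm Q,\mathcal T)$ then have error
$$O\big(m^{2/5}\sqrt{(\log m)/m}+m^{-1/5}+\|\tilde\theta_m-\theta_\star\|\big)\longrightarrow0.$$
In case (i), $\dot{\mathrm A}_{v_\star}\succ0$. The estimated objectives are therefore eventually defined on a fixed ball around $v_\star$, and they converge uniformly there. Concavity and uniqueness of $v_\star$ force their maximizers to converge to $v_\star$. Thus $\widetilde{\mathrm B}_m\to\mathrm B_\star$ almost surely.

Conditionally on the pilot stream, the sequence (5) is deterministic, converges to $\mathrm B_\star$ and has increments $o(1/t)$. Theorem 3.3 gives the conditional expansion almost surely.

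To integrate it, consider any deterministic sequence with spectra in $[\ell,u]$ and $\|\Delta\mathrm B_t\|\le C/t$. Convergence of the matrices was not used for Lemma A.1, for the first, third and fourth claims of Lemma A.2, or for the $L^4$ bounds of Lemma A.3. The proof of Theorem 3.3, with $O$ in place of $o$, therefore bounds $n^{4/3}|\mathcal E_n-\operatorname{tr}(\mathrm A\Gamma)/n|$ uniformly over such sequences. Dominated convergence gives the unconditional expansion.

Finally, $n^{-1}-(n+2m_n)^{-1}=o(n^{-4/3})$ when $m_n=o(n^{2/3})$. □

### A.5 Quantile regression verification

*Proof of Corollary 3.7.* Let $F$ be the distribution function of the error. At $\theta=\theta_\star+e$,
$$g=\mathbb E[X\{F(X^{\mathsf T}e)-\tau\}],\qquad\mathbb EGG^{\mathsf T}=\mathbb E[XX^{\mathsf T}\{\tau^2+(1-2\tau)F(X^{\mathsf T}e)\}].$$
These formulas verify Assumption 3.1. The $L^1$ Lipschitz condition holds because $f$ and $X$ are bounded. We have
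$$\mathrm A=f(0)\mathrm S,\qquad\mathrm Q=\tau(1-\tau)\mathrm S,\qquad\dot{\mathrm A}_v=f'(0)\,\mathbb E\{(v^{\mathsf T}X)XX^{\mathsf T}\}.$$
Hence $\Sigma_{\mathrm B}=\tau(1-\tau)\mathrm B^{-1}/\{2f(0)\}$. This identifies $b_{\mathrm B}$, and (7) gives (9).

(a) After a linear change of coordinates, $X=(1,Z)$ and $\mathrm S=\mathrm I$. The direction $v=(f'(0),0)$ gives $\dot{\mathrm A}_v\succ0$, so case (i) holds. Let $s=\mathbb E(\|Z\|^2Z)$. The vector $w$ in (8) is a positive multiple of $f'(0)(d,s)$, so $\dot{\mathrm A}_w$ is a positive multiple of
$$\mathbb E\{(d+s^{\mathsf T}Z)XX^{\mathsf T}\}.$$
This matrix has off-diagonal block $s$, and it equals $d\,\mathrm I$ when $s=0$. Thus (8) holds exactly when $s=0$.

The quantity $\|\mu_{\mathrm B}\|_{\mathrm S^{-1}}$ is the $L^2$ norm of the projection of $X^{\mathsf T}\mathrm B^{-1}X$ onto the span of the coordinates of $X$. That span contains the constants, so
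$$\|\mu_{\mathrm B}\|_{\mathrm S^{-1}}\ge\operatorname{tr}(\mathrm B^{-1}\mathrm S).$$
Equality holds for $\mathrm B=\mathrm S$ when $s=0$. Now (9) gives (10).

(b) All the matrices in (4) are diagonal. With $x_j=f'(0)v_j\ge0$, the objective is
$$\Phi=\sum_j\big(c_1\sqrt{x_j}-c_2p_jx_j^2\big)$$
for positive constants $c_1,c_2$ that do not depend on $j$. Its maximizer has $x_j\propto p_j^{-2/3}$. Therefore $(\mathrm B_\star)_{jj}\propto p_j\sqrt{x_j}\propto p_j^{2/3}$. □
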